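# Symmetrizing linear systems by dynamic gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems are generically not symmetrizable by static gains. We show that dynamic gains reverse this conclusion. Every real square system with $n$ states and $m$ inputs becomes symmetric after a lossless precompensator of order at most $n(m-1)$. For generic systems no smaller order suffices, even if the lossless compensation is shared between input and output. Every such system also has the same singular values, at all frequencies, as a symmetric system with at most $n$ states. Finally, generic systems, though not all systems, are similar to signature-symmetric systems through a stable and stably invertible gain.

## I. Introduction

A linear system with an $m\times m$ transfer function $G(s)$ is called symmetric, or reciprocal, when
$$\Sigma G^\top(s)=G(s)\Sigma \tag{1}$$
for a constant diagonal matrix $\Sigma$ with entries $\pm1$. Such systems describe electrical and mechanical networks without gyrators. They have structured realizations [2], [3], and some of their optimal control problems have closed-form solutions [4].

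Taghavian and Sjölund [1] asked when an asymmetric system can be transformed into a symmetric one. They characterized the systems for which
$$H(s)=K^{-1}G(s)K \tag{2}$$
is symmetric for a constant gain $K$, and concluded that this generically fails.

In this paper, we allow dynamic gains. Some restriction is needed, since $GG^\top$ is always symmetric. We consider bistable (stable and stably invertible) gains, which preserve closed-loop stability, and lossless gains, which preserve signal energy. For real proper square systems of order $n$, we prove the following.

1. A generic system satisfies (2) with $H$ symmetric and $K(s)$ bistable (Theorem 1).
2. **Every** system has a lossless $W$ of order at most $n(m-1)$ such that $GW=(GW)^\top$ (Theorem 2). For generic systems this order is the minimum (Theorem 3).
3. **Every** system has lossless $U,V$ such that $V^{-1}GU$ equals its transpose and has order at most $n$ (Theorem 4).

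The second result extends to dynamical systems the factorization of a real matrix into a symmetric and an orthogonal factor. The third shows that symmetry places no restriction on the singular value plots attainable with a given number of states.

The closest earlier work on lossless factors that we know is symmetric Darlington synthesis [5], which embeds an already symmetric system in a lossless one. We borrow from it the idea of removing double zeros symmetrically. Characteristic curves are classical in control [6], and their line bundles underlie the theory of determinantal representations [7]. The last step of Theorem 1 follows Hanselka's construction of symmetric polynomial matrices with a given real-rooted characteristic polynomial [8].

The order bound rests on a boundary value problem. On a Riemann surface of genus $p$ with $m$ boundary circles, Černe's theorem [9] gives a holomorphic function with prescribed boundary modulus and at most $2p+m-1$ zeros. We need $p+m-1$ zeros, placed symmetrically under conjugation. We obtain them from an equivariant version of the topological argument that Gabard used to improve Ahlfors' bound [10].

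Section II contains the preliminaries, and Section III develops characteristic curves. Bistable gains are treated in Section IV and lossless gains in Section V. Examples and conclusions follow in Sections VI and VII.

## II. Notation and preliminaries

A *system* is a real proper rational $m\times m$ matrix, and its *order* is its McMillan degree. We write
$$G(s)=D+C(sI_n-A)^{-1}B,\qquad P=\begin{bmatrix}A&B\\C&D\end{bmatrix},$$
and assume $n\ge1$, $m\ge2$. A property is *generic* if it holds for all $P$ outside a proper algebraic subset.

Let $\Pi$ be the closed right half-plane together with $\infty$. Holomorphic or meromorphic on a compact set means on a neighborhood of it. A matrix function is a *unit* on a set if it is holomorphic and invertible there. A system is *stable* if it is holomorphic on $\Pi$, and *bistable* if it is a unit on $\Pi$.

Put $M^c(s)=\overline{M(\bar s)}$ and $M^\sim(s)=M(-\bar s)^*$. We call $M$ *real* if $M^c=M$, and *lossless* if it is holomorphic on $\Pi$ and unitary on $\partial\Pi$. A lossless *system* is thus a real lossless matrix.

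**Proposition 1** ([11], [12]).

(a) *A lossless matrix whose determinant has $k$ zeros in $\Pi$ is rational of order $k$. It is the product of a constant unitary matrix and $k$ factors $I+(b_z-1)ww^*$, where $\|w\|=1$, $b_z=(s-z)/(s+\bar z)$ and $\operatorname{Re}z>0$.*

(b) *A matrix that is holomorphic on $\Pi$ and invertible on $\partial\Pi$ factors uniquely as $VR$, with $V$ lossless, $V(\infty)=I$, and $R$ a unit on $\Pi$.*

(c) *A system of order $n$ that is a unit on $\partial\Pi$ equals $V_0G_0U_0^{-1}$, where $U_0,V_0$ are lossless systems, $G_0$ is bistable, and all three have order at most $n$.*

If $z$ approaches $\partial\Pi$, then along a subsequence $b_z$ tends to a unimodular constant away from one point. Hence (a) gives a *compactness property*: every sequence of lossless systems of order at most $k$ has a subsequence converging to such a system, locally uniformly outside a finite set.

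**Proposition 2** (Harder; see [8, Theorem 1.2]). *A symmetric matrix over $\mathbb R[z]$ with nonzero constant determinant is congruent over $\mathbb R[z]$ to a constant diagonal matrix.*

We also use the theorems of Abel and Jacobi, and the fact that on a noncompact Riemann surface every holomorphic line bundle is trivial and every divisor is principal [13]. For semialgebraic sets and their dimensions, see [14].

## III. Characteristic curves

Let $F$ be a system with a system matrix $P$ having $\nu\ge1$ states. Its *characteristic curve* $Y\subset\mathbb P^1\times\mathbb P^1$ is defined by
$$f(s,\lambda)=\det(sI_\nu\oplus\lambda I_m-P)=\det(sI-A)\det(\lambda I-F(s)). \tag{3}$$
We call $Y$ *smooth* if its local equations have nonzero differentials on $Y$, and assume this throughout the section. Then $f$ is irreducible and $Y$ is connected, of genus $(\nu-1)(m-1)$.

Put $\pi(s,\lambda)=s$ and $\tau(s,\lambda)=(\bar s,\bar\lambda)$. The fixed points of $\tau$ on $Y$ form disjoint circles, called *ovals*. A divisor $E$ is *invariant* if $\tau E=E$.

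Given $s_0\in\mathbb P^1$, choose a real $c$ with $(s_0,c)\notin Y$. Then $N=(F-cI)^{-1}$ is holomorphic at $s_0$. This is clear at infinity, and elsewhere $-N$ is a block of $(sI\oplus cI-P)^{-1}$. With $\mu=1/(\lambda-c)$, the curve over a neighborhood of $s_0$ is the zero set of
$$\varphi(s,\mu)=\det(\mu I-N(s))=\mu^mf(s,c+1/\mu)/f(s,c). \tag{4}$$
Smoothness forces $\operatorname{adj}(\mu I-N)\ne0$ on $Y$. So each $x\in Y$ carries a one-dimensional *eigenline* $\ker(\mu I-N)$, depending holomorphically on $x$. In particular, $N(s_0)$ has a cyclic vector, and $N$ is locally similar, through a unit, to the companion matrix of $\varphi$.

For a meromorphic function $a$ on the preimage under $\pi$ of an open set, let $a(F)$ be the matrix function acting as $a(x)$ on the eigenline of $x$. By Weierstrass division, the holomorphic functions $a$ are locally the sums $\sum_{j<m}a_j(s)\mu^j$ with holomorphic $a_j$. By cyclicity, the corresponding matrices $a(F)=\sum a_jN^j$ are exactly the holomorphic matrices commuting with $F$. Note that $a(F)^\top=a(F^\top)$.

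Let $F_1,F_2$ have the same curve. An *intertwiner* of $(F_1,F_2)$ is a meromorphic matrix $M$ with $\det M\not\equiv0$ and $F_1M=MF_2$. It satisfies $a(F_1)M=Ma(F_2)$.

**Lemma 1.** *Every intertwiner $M$ has a divisor $\operatorname{div}M$ on $Y$, over the domain of $M$, with the following properties.*

(a) *$M$ is holomorphic (a unit) at $s_0$ if and only if $\operatorname{div}M$ is nonnegative (zero) over $s_0$. The projection $\pi$ maps $\operatorname{div}M$ to the divisor of $\det M$.*

(b) *Divisors add under products. Moreover, $\operatorname{div}a(F)=\operatorname{div}a$, $\operatorname{div}M^\top=\operatorname{div}M$, and $\operatorname{div}M^c=\tau\operatorname{div}M$.*

(c) *Some intertwiner $M_0$ is a unit on $\Pi$, and every intertwiner on $\Pi$ has the form $M_0a(F_2)$.*

*Proof.* The local companion forms coincide, so locally there is a unit intertwiner $M_0$. Any other intertwiner is $M=M_0a(F_2)$. Define $\operatorname{div}M=\operatorname{div}a$. This is independent of $M_0$, since two choices differ by a nonvanishing holomorphic function.

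Part (a) follows from the description of the commuting matrices and from $\det a(F)(s)=\prod_{\pi(x)=s}a(x)$. Part (b) follows from the identities above and $a(F)^c=a^c(F)$, where $a^c=\overline{a\circ\tau}$.

The ratios of the local choices of $M_0$ define a line bundle on $Y$. It is trivial on a noncompact neighborhood of $\pi^{-1}(\Pi)$, which gives (c). ∎

**Lemma 2.** *Let $S$ be a real rational intertwiner of $(F^\top,F)$. Then $S=S^\top$, and $\operatorname{div}S$ has even degree on each oval.*

*Proof.* Eigenvectors $v,v'$ of $F(s)$ with different eigenvalues satisfy $v^\top Sv'=0$. For all but finitely many $s$, the bilinear form $S(s)$ is therefore diagonal in an eigenbasis. Hence $S=S^\top$.

Near a point $x$ of an oval, write $S=S_0a(F)$ with $S_0$ a unit, and let $v$ be a nonvanishing holomorphic section of the eigenlines. Since $(S_0v)^\top$ is a nonzero left eigenvector,
$$\operatorname{adj}(\mu I-N)=\kappa\,v(S_0v)^\top,\qquad\kappa\ne0.$$
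Taking traces gives $\partial_\mu\varphi=\kappa\,v^\top S_0v$. On the smooth curve (4), $\partial_\mu\varphi$ vanishes to the same order as $d\pi$. At $x$, this is the order of the form $\omega=ds/(1+s^2)$.

The eigenlines along the oval are real. Thus $h=v^\top Sv/v^\top v$ is a well-defined real meromorphic function along it, and
$$\operatorname{ord}_xh=\operatorname{ord}_xa+\operatorname{ord}_x\omega.$$
Both $h$ and $\omega$ change sign an even number of times around the oval. Therefore $\sum_x\operatorname{ord}_xa$ is even. ∎

## IV. Dynamically symmetrizable systems

**Definition 1.** A system $G$ is *dynamically symmetrizable* if $K^{-1}GK$ is symmetric for some bistable system $K$.

**Theorem 1.** *Every system with a smooth characteristic curve is dynamically symmetrizable. The curve is smooth for generic systems.*

*Proof.* A matrix over any field is similar to its transpose. So there is a real rational intertwiner $S_0$ of $(G^\top,G)$. Its divisor $E_0$ is invariant, has degree zero, and has even degree on every oval.

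Slide together the points of $E_0$ on each oval. The resulting divisor has the form $E''+\tau E''$ with $\deg E''=0$, so it can be deformed to zero through invariant divisors. Hence the class $[E_0]$ lies in the identity component of the $\tau$-fixed subgroup of the Jacobian of $Y$. This component is a torus, so $[E_0]=4\xi$ with $\tau\xi=\xi$.

The classes of degree-zero divisors supported outside $\pi^{-1}(\Pi)$ form a subgroup of the Jacobian. By Jacobi inversion it has an interior point, so it is the whole Jacobian. Choose such a divisor $E'$ with class $\xi$, and put $E=E'+\tau E'$. Then $2E-E_0$ is the divisor of a rational function $a$. This divisor is invariant, so we can rescale $a$ to have $a^c=a$. The matrix
$$S=S_0a(G)$$
is real, equals its transpose by Lemma 2, and has divisor $2E$.

Put $z=1/(s+1)$. For each $s_0\ne-1$, choose a rational function $e_{s_0}$ on $Y$ whose divisor agrees with $E$ over $s_0$. Take $e_{s_0}=1$ when $E$ has no point there, in particular for $s_0\in\Pi$. Define
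$$\Lambda=\{y\in\mathbb C(s)^m:\ e_{s_0}(G)y\text{ is holomorphic at }s_0\text{ for all }s_0\neq-1\}.$$
This lattice differs from $\mathbb C[z]^m$ at finitely many points. Since $\mathbb C[z]$ is a principal ideal domain, $\Lambda$ has a basis matrix $K$, and $e_{s_0}(G)K$ is a unit at each $s_0\ne-1$. We can take $K$ real, because $E$ is invariant. Thus $K$ is bistable.

Near $s_0$, we have
$$S=S_1e_{s_0}(G)^2=e_{s_0}(G)^\top S_1e_{s_0}(G)$$
with $S_1$ a unit. Hence $K^\top SK$ is a unit away from $s=-1$, that is, it is invertible over $\mathbb R[z]$. By Proposition 2, a change of basis gives $K^\top SK=\Sigma$. Then
$$\Sigma K^{-1}GK=K^\top SGK$$
equals its transpose, since $SG=G^\top S$. So $K^{-1}GK$ satisfies (1).

For genericity, differentiate $P\mapsto f$ at the point
$$A=\operatorname{diag}(a_i),\quad D=\operatorname{diag}(d_j),\quad B_{ij}=1,\quad C=0, \tag{5}$$
where the $a_i$ are distinct and positive, as are the $d_j$. The derivatives with respect to $a_i$, $d_j$ and $C_{ji}$ are
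$$\frac{-f}{s-a_i},\qquad\frac{-f}{\lambda-d_j},\qquad\frac{-f}{(s-a_i)(\lambda-d_j)}.$$
These $n+m+nm$ polynomials are linearly independent. The image therefore contains an open subset of the real polynomials of bidegree $(n,m)$ with leading term $s^n\lambda^m$. By Bertini's theorem, a generic such polynomial defines a smooth curve. ∎

**Remark 1.** Since $K$ is bistable, $L\mapsto KLK^{-1}$ is a bijection from the internally stabilizing controllers of $K^{-1}GK$ to those of $G$. Theorem 1 gives no bound on the order of $K$.

**Remark 2.** Some hypothesis is necessary. Consider
$$G=\begin{bmatrix}0&1&0\\0&0&g\\0&0&0\end{bmatrix},\qquad g=\frac{s-1}{s+2}.$$
If $K^{-1}GK$ is symmetric, then $S=K^{-\top}\Sigma K^{-1}$ satisfies $SG=G^\top S$. This forces the first row of $S$ to be $(0,0,gS_{22})$. A bistable $K$ is excluded because $g(1)=0$. A lossless $K$ is excluded because $S(0)$ would be orthogonal while $|g(0)|=1/2$. To cover all systems, we must go beyond similarity.

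## V. Lossless symmetrizability

Throughout this section, put
$$d=n(m-1),\qquad\Phi=G^\sim G,\qquad\Psi=(GG^\sim)^\top .$$
Let $\chi(s)=\det(sI-A)$ and $\zeta=\chi\det G$. The cascade realizations of $\Phi,\Psi,\Phi^\top,\Psi^\top$ have the same characteristic polynomial
$$f(s,\lambda)=(-1)^n\chi(s)\chi(-s)\det(\lambda I-\Phi(s)). \tag{6}$$
From now on, $Y$ denotes its curve.

The polynomial (6) is even in $s$, because $\Phi(-s)=\Phi(s)^\top$. It lies in the affine space $\mathcal F$ of real polynomials of bidegree $(n,m)$ in $(s^2,\lambda)$ with leading term $s^{2n}\lambda^m$. This space has dimension $nm+n+m$. Up to sign, the coefficients of $\lambda^m$ and $\lambda^0$ in $f$ are $\chi(s)\chi(-s)$ and $\zeta(s)\zeta(-s)$. Let $\delta(s)$ be the product of these two coefficients.

We call $G$ *regular* if $Y$ is smooth and each of the two coefficients has $2n$ distinct roots. This property depends only on $f$. A regular system is a unit on $\partial\Pi$, since $\det D\neq0$ and an imaginary root of $\chi$ or $\zeta$ would produce a double root. Its realization is minimal, since $f$ is irreducible.

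**Lemma 3.** *Generic systems are regular. For a regular system, $X=\pi^{-1}(\Pi)$ is a connected surface of genus $p=(n-1)(m-1)$ with $m$ boundary circles. The involution $\tau$ acts on each boundary circle as a reflection. In particular, $p+m-1=d$.*

*Proof.* At the point (5), the derivatives of (6) with respect to $a_i$, $d_j$ and $C_{ji}$ are
$$\frac{-2a_if}{s^2-a_i^2},\qquad\frac{-2d_jf}{\lambda-d_j^2},\qquad\frac{-2a_id_jf}{(s^2-a_i^2)(\lambda-d_j^2)}.$$
They are independent, so the image of $P\mapsto f$ has interior in $\mathcal F$. The monomials $s^{2i}\lambda^j$ span a linear system without base points. By Bertini's theorem, a generic member of $\mathcal F$ is smooth. The conditions on the roots are also generic.

On $\partial\Pi$, the matrix $\Phi$ is Hermitian with one-dimensional eigenspaces, so it has $m$ distinct real eigenvalues. Ordering them gives $m$ circles, each reflected by $\tau$. The involution $(s,\lambda)\mapsto(-\bar s,\bar\lambda)$ fixes these circles pointwise and exhibits $Y$ as the double of $X$. Hence $X$ is connected and $2p+m-1=(2n-1)(m-1)$. ∎

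Consider the torus $\mathbb T=\operatorname{Hom}(H_1(X;\mathbb Z),\mathbb R/\mathbb Z)$, of dimension $2p+m-1$. Let $u$ be harmonic on $X$ apart from logarithmic singularities with integer coefficients. Define $\operatorname{per}u\in\mathbb T$ by
$$(\operatorname{per}u)(\gamma)=\frac1{2\pi}\int_\gamma *du\pmod 1.$$
Then $u=\log|a|$ for a meromorphic $a$ if and only if $\operatorname{per}u=0$.

Let $g_x$ be the Green function of $X$ with pole at $x$. Put $\alpha(x)=\operatorname{per}g_x$ for interior $x$ and $\alpha(x)=0$ on $\partial X$, and extend $\alpha$ additively to divisors. With $(\tau t)(\gamma)=-t(\tau\gamma)$, we have $\alpha(\tau E)=\tau\alpha(E)$.

The next lemma is the source of the order bound.

**Lemma 4.** *Every $t\in\mathbb T$ equals $\alpha(E)$ for an effective divisor $E$ of degree at most $d$ in the interior of $X$. If $\tau t=t$, then $E$ can be chosen invariant.*

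*Proof.* Remove from the Riemann sphere $m$ disjoint discs centered on the real axis. Glue the remainder to $X$, matching conjugation with $\tau$. This gives a closed oriented surface $\hat X$ of genus $p+m-1=d$ with an orientation-reversing involution $\tau$. Give it a complex structure for which $\tau$ is antiholomorphic, and extend $\alpha$ by zero.

For a cycle $\gamma$ in the interior of $X$, put $\alpha_\gamma(x)=\alpha(x)(\gamma)$. The integral defining it is a double-layer potential: it is continuous off $\gamma$, vanishes on $\partial X$, and jumps by one across $\gamma$. So $\alpha_\gamma:\hat X\to\mathbb R/\mathbb Z$ is continuous and, up to a fixed sign, represents the Poincaré dual of $\gamma$.

The group $H_1(X)$ embeds in $H_1(\hat X)$ as the classes having zero intersection with every circle of $\partial X$. Hence the maps $\alpha_\gamma$ represent, without repetition, all homotopy classes of maps $\hat X\to\mathbb R/\mathbb Z$ that have degree zero on these circles. Choose maps $\beta_1,\dots,\beta_{m-1}$ that complete a basis of these classes to a basis of $H^1(\hat X;\mathbb Z)$.

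We first adapt the $\beta_j$ to the involution. Since $\tau$ reflects each boundary circle, $\beta_j+\beta_j\circ\tau$ is homotopic to a unique $\alpha_{\eta_j}$. Its class is $\tau$-invariant, and $\alpha_\eta\circ\tau=\alpha_{-\tau\eta}$, so $\eta_j=-\tau\eta_j$. Write
$$\beta_j+\beta_j\circ\tau-\alpha_{\eta_j}=\varepsilon_j\pmod1$$
with $\varepsilon_j$ real and continuous. The function $\varepsilon_j\circ\tau-\varepsilon_j$ is an integer constant that vanishes at the fixed points, so it is zero. Replacing $\beta_j$ by $\beta_j-\varepsilon_j/2$ gives
$$\beta_j\circ\tau=\alpha_{\eta_j}-\beta_j. \tag{7}$$

Summing over the points of a divisor defines
$$\Theta=(\alpha,\beta):\operatorname{Sym}^d\hat X\longrightarrow\mathbb T\times(\mathbb R/\mathbb Z)^{m-1}.$$
Both spaces are closed manifolds of dimension $2d$. The coordinates of $(\alpha,\beta)$ represent a basis of $H^1(\hat X;\mathbb Z)$. So, up to an isomorphism of tori, $\Theta$ is homotopic to the Abel–Jacobi map. By Jacobi inversion it has degree $\pm1$ and is onto. Discarding the points outside the interior of $X$ proves the first assertion.

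By (7), $\Theta$ is equivariant for the involution
$$(t,b)\mapsto\bigl(\tau t,\ (t(\eta_j)-b_j)_j\bigr).$$
If $\tau t=t$, choose $b$ with $2b_j=t(\eta_j)$. Then $y=(t,b)$ is fixed.

Suppose $\Theta^{-1}(y)$ contains no invariant divisor. Then $\tau$ acts freely on the preimage $\Omega$ of a small invariant ball around $y$. The involution is linear on this ball, so $\Theta|_\Omega$ is a section of a vector bundle of rank $2d$ over $\Omega/\tau$, with compact zero set. A small compactly supported perturbation makes the section transverse to zero. We obtain a map homotopic to $\Theta$ for which $y$ is a regular value whose preimages come in pairs. This contradicts $\deg\Theta=\pm1$. ∎

Now let $F_1,F_2$ be systems with curve $Y$ that are Hermitian on $\partial\Pi$. For an intertwiner $M$ on $\Pi$ and $x\in\partial X$, define the *modulus* $|M|(x)=\|Mv\|$, where $v$ is a unit vector in the eigenline of $F_2$ at $x$. By Lemma 1(c) and the maximum principle, the divisor and modulus determine $M$ up to a unimodular constant. Since eigenlines are orthogonal on $\partial\Pi$, the matrix $M$ is unitary there if and only if $|M|=1$. We then call $M$ a *unitary intertwiner*.

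**Lemma 5.** *There is a $\tau$-fixed $t(F_1,F_2)\in\mathbb T$ such that an interior divisor $E$ is the divisor of a unitary intertwiner if and only if*
$$\alpha(E)=t(F_1,F_2). \tag{8}$$
*If such an $E$ is effective and invariant, the intertwiner can be chosen to be a lossless system of order $\deg E$. Moreover,*
$$t(F_1,F_3)=t(F_1,F_2)+t(F_2,F_3),\qquad t(F_1^\top,F_2^\top)=-t(F_1,F_2). \tag{9}$$

*Proof.* Take $M_0$ from Lemma 1(c), and let $u$ be the harmonic function with boundary values $-\log|M_0|$. These values are real-analytic, so $u$ extends across $\partial X$, as do the Green functions. The matrix $M_0a(F_2)$ is a unitary intertwiner with divisor $E=\sum k_ix_i$ if and only if
$$\log|a|=u-\sum k_ig_{x_i}.$$
Such an $a$ exists exactly when (8) holds with $t(F_1,F_2)=\operatorname{per}u$.

By Lemma 4, unitary intertwiners exist. Applying Lemma 1(b) to their conjugates gives $\tau t=t$. Applying it to their products, inverses and transposes gives (9).

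If $E$ is invariant, then $M^c=\epsilon M$ with $|\epsilon|=1$, and $\sqrt\epsilon\,M$ is real. If $E$ is effective, then $M$ is lossless of order $\deg E$ by Lemma 1(a) and Proposition 1(a). ∎

We can now prove the main result.

**Theorem 2.** *For every system $G$ of order $n$, there is a lossless system $W$ of order at most $n(m-1)$ such that $GW=(GW)^\top$.*

*Proof.* First let $G$ be regular. By Lemma 4, $t(\Phi,\Psi)=\alpha(E)$ for an invariant effective divisor of degree at most $d$. Lemma 5 gives a lossless system $W$ of order at most $d$ with $\Phi W=W\Psi$. Since $\Psi^\top G=G\Phi$, we get
$$\Psi^\top(GW)=(GW)\Psi. \tag{10}$$
By Lemma 2, $GW=(GW)^\top$.

For arbitrary $G$, approximate its system matrix by those of regular systems $G_j$, with compensators $W_j$. By the compactness property, a subsequence of $W_j$ converges outside a finite set to a lossless system $W$ of order at most $d$. The identity $G_jW_j=(G_jW_j)^\top$ passes to the limit. ∎

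The order in Theorem 2 cannot be improved, for any $n$ and $m$.

**Theorem 3.** *The following hold for generic systems $G$ of order $n$.*

(a) *If $W_1,W_2$ are lossless systems and $W_2GW_1$ is symmetric, then their orders sum to at least $n(m-1)$.*

(b) *If $G$ is stable, $W$ is a lossless system and $GW$ is symmetric, then $GW$ has order at least $nm$.*

*Proof.* Fix $k<d$. Consider pairs $(P,q)$, where $P$ is regular and $q$ is a real monic polynomial of degree $k$. Let $\mathcal I_k$ consist of the pairs for which some system $W$ of order at most $n(m+1)$ has these properties:

- $W$ is unitary on $\partial\Pi$, and $GW=(GW)^\top$;
- $W$ is a unit on $\Pi$ away from the roots of $q\delta$.

This set is semialgebraic by the Tarski–Seidenberg theorem.

Every regular system violating (a) or (b) occurs in some $\mathcal I_k$. For (a), take $W=W_1\Sigma W_2^{-\top}$, and let the roots of $q$ be the zeros of $\det W_1\det W_2$.

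For (b), absorb $\Sigma$ into $W$ and put $H=GW$. Since $f$ is irreducible, each root of $\chi$ is a pole of $GG^\sim=HH^\sim$. These roots are distinct and lie in the left half-plane, where $H^\sim$ is holomorphic. So the pole polynomial of $H$ is $\chi\chi_1$, with $\deg\chi_1<d$. As $W^{-1}=(G^{-1}H)^\sim$, we can take $q(s)=\pm\chi_1(-s)$.

It therefore suffices to show that $\dim\mathcal I_k<(n+m)^2$. We bound the fibers of $(P,q)\mapsto(f,q)$.

Fix $(f,q)$. With $S=GW=S^\top$, we have
$$W^{-1}\Phi W=S^\sim S=(S^\top)^\sim S^\top=\Psi.$$
Thus $W$ is a unitary intertwiner of $(\Phi,\Psi)$, and its divisor $E$ on $X$ lies over the roots of $q\delta$. The system $G$ is itself an intertwiner of $(\Psi^\top,\Phi)$, with modulus $\sqrt\lambda$. Its divisor $Z$ on $X$ lies over the roots of $\delta$. Only countably many pairs $(E,Z)$ occur in the fiber.

Let $G_1,G_2$ have the same pair $(E,Z)$. Then
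$$t(\Phi_1,\Psi_1)=t(\Phi_2,\Psi_2),\qquad t(\Psi_1^\top,\Phi_1)=t(\Psi_2^\top,\Phi_2). \tag{11}$$
The first identity is (8). For the second, Lemma 4 provides a function $a$ with boundary modulus $\lambda^{-1/2}$, as in the proof of Lemma 5. The matrices $G_ia(\Phi_i)$ are then unitary intertwiners with the same divisor.

Put $\theta=t(\Phi_1,\Phi_2)$. By (11) and additivity,
$$t(\Psi_1,\Psi_2)=\theta=t(\Psi_1^\top,\Psi_2^\top).$$
The second identity in (9) gives $2\theta=0$, which has finitely many solutions in $\mathbb T$. Hence the fiber is covered by countably many classes, within each of which $(E,Z)$ is fixed and $\theta=0$.

Within such a class, Lemma 5 with the zero divisor gives constant orthogonal matrices $U,V$ with $\Phi_1U=U\Phi_2$ and $\Psi_1^\top V=V\Psi_2^\top$. The matrices $V^{-1}G_1U$ and $G_2$ are real intertwiners of the same pair, with equal divisors and moduli. So $G_2=\pm V^{-1}G_1U$.

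The realizations are minimal, so each class lies in one orbit of $\mathrm{GL}_n\times\mathrm O_m\times\mathrm O_m$. A semialgebraic set covered by countably many such orbits has dimension at most $n^2+m(m-1)$. Consequently,
$$\dim\mathcal I_k\le(nm+n+m)+k+n^2+m(m-1)=(n+m)^2-(d-k).\qquad∎$$

The system $GW$ of Theorem 2 has up to $nm$ states. The extra states can be removed if a lossless factor is also divided out at the output.

**Theorem 4.** *For every system $G$ of order $n$, there are lossless systems $U,V$ of order at most $nm$ and a system $H$ of order at most $n$ such that*
$$GU=VH,\qquad H=H^\top. \tag{12}$$
*In particular, $G$ and $H$ have the same singular values at every frequency where $G$ is finite. If $G$ has no imaginary poles, $H$ can be chosen stable. If $G$ is bistable, $H$ can be chosen bistable, with $U,V$ of order at most $n(m-1)$.*

*Proof.* First let $G$ be regular and bistable. Put $t=t(\Phi,\Psi)$, and let $E_1$ be the divisor of the compensator constructed in Theorem 2. Since $G$ is a unit on $\Pi$, (10) and Lemma 2 show that $E_1$ has even degree on each oval contained in the interior of $X$.

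We move $E_1$ to $\partial X$ through invariant divisors. Points on interior ovals are merged in pairs $2x=x+\tau x$. Each pair $x+\tau x$ is then moved to the boundary along conjugate paths. Points on the other ovals slide along them to the boundary. It follows that $t=\alpha(E_1)$ lies in the identity component of the $\tau$-fixed subgroup of $\mathbb T$. Hence $t=2t'$ with $\tau t'=t'$.

By Lemma 4, $t'=\alpha(E)$ with $E$ invariant, effective, and of degree at most $d$. Lemma 5 gives a lossless system $W$ with divisor $2E$ that satisfies (10). So $GW=(GW)^\top$.

Choose a holomorphic function $e$ on $X$ with divisor $E$. By Lemma 1,
$$GW=S_1e(\Psi)^2=e(\Psi)^\top S_1e(\Psi),$$
where $S_1$ is a unit on $\Pi$. Factor $e(\Psi)^\top=VR$ as in Proposition 1(b). Then $V$ has order $\deg E$. Since $e^c/e$ has no zeros or poles, uniqueness of the factorization gives $V^c=V$. Define
$$U=WV^{-\top},\qquad H=V^{-1}GU=V^{-1}(GW)V^{-\top}=RS_1R^\top.$$
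The matrix $H$ is real, rational, bistable, and equal to its transpose. The matrix $U=G^{-1}VH$ is stable and unitary on $\partial\Pi$. It is therefore lossless, of order $2\deg E-\deg E\le d$.

It remains to find the order of $H$. Since $VR=e(\Psi)^\top$ commutes with $GG^\sim=\Psi^\top$,
$$HH^\sim=V^{-1}GG^\sim V=R\,GG^\sim R^{-1}.$$
Thus
$$H^\sim=(H^{-1}RG)\,G^\sim\,R^{-1}.$$
The first and last factors are units on $\Pi$, so they do not change local pole degrees there. All poles of $H^\sim$ and $G^\sim$ lie in $\Pi$. Hence $H$ has order $n$.

Next let $G$ be any regular system, and write $G=V_0G_0U_0^{-1}$ by Proposition 1(c). The function $\det(\lambda I-\Phi)$ is the same for $G$ and $G_0$. Since $f$ is irreducible, its denominator in (6) cannot be reduced. So $G_0$ has order $n$ and the same polynomial $f$, and is regular. Applying the first case to $G_0$ gives (12) with the factors $U_0U$ and $V_0V$, of order at most $n+d=nm$.

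Finally, approximate an arbitrary $G$ by regular systems $G_j$, chosen bistable if $G$ is. By compactness, we may assume that $U_j$, $V_j$ and $H_j=V_j^\sim G_jU_j$ converge locally uniformly outside a finite set. Their limits satisfy (12), with the stated bounds on the orders of $U$ and $V$. The order of a rational matrix is the rank of the block Hankel matrix of its Taylor coefficients, so it cannot increase in the limit. Thus $H$ has order at most $n$.

By the maximum principle, $H$ has no poles in the open right half-plane. On $\partial\Pi$ it is finite wherever $G$ is. If $G$ is bistable, $\det H$ has no zeros on $\partial\Pi$, and Hurwitz's theorem excludes zeros in the interior. ∎

**Corollary 1.** *Every real rational $m\times m$ spectral density of order $2n$ without poles on $\partial\Pi$ equals $HH^\sim$ for a stable system $H=H^\top$ of order at most $nm$. This bound is sharp.*

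*Proof.* The density has a stable factor $G$ of order $n$ [15], which we make square by adding zero columns. Take $H=GW$ from Theorem 2.

For sharpness, let $G$ be generic and bistable. If $H$ is a stable square factor of $GG^\sim$, then $G^{-1}H$ is lossless, and Theorem 3(b) applies. ∎

**Remark 3.** Let $G$ be stable and $H=GW$. If $u_s=Ly$ internally stabilizes $H$, then $u=WLy$ internally stabilizes $G$. Starting from rest, the two loops respond to any square-integrable output disturbance with the same output and the same control energy. However, $W$ adds right half-plane zeros, so the optimal feedback performance for $H$ may be worse than for $G$.

## VI. Examples

### A. A numerical example

Consider the first-order system
$$G(s)=\begin{bmatrix}2&\frac3{s+4}\\0&1\end{bmatrix}.$$
A static gain in (2) would give a nonsingular $Q=K\Sigma K^\top$ with $GQ=(GQ)^\top$. This equation forces $Q_{12}=Q_{22}=0$, so $G$ is not symmetrizable in the sense of [1].

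Theorem 2 guarantees a lossless compensator of order at most one. Indeed,
$$W=\frac1{s+5}\begin{bmatrix}s-4&-3\\-3&s+4\end{bmatrix},\qquad GW=\frac1{s+5}\begin{bmatrix}\frac{2s^2-41}{s+4}&-3\\-3&s+4\end{bmatrix}.$$
A first-order symmetric system with the same singular values as $G$ is
$$H(s)=\begin{bmatrix}2&0\\0&-1\end{bmatrix}+\frac1{3(s+4)}\begin{bmatrix}2&\sqrt2\\\sqrt2&1\end{bmatrix}.$$
At $s=i\omega$, both $G$ and $H$ have determinant of modulus $2$ and squared Frobenius norm $5+9/(16+\omega^2)$.

### B. Passive networks

Let $G$ be the scattering matrix of a passive $m$-port with $n$ reactive elements and any number of gyrators. It is stable and contractive, of order at most $n$. Any stable contractive system $H=H^\top$ of order $k$ can be realized by resistors, ideal transformers and $k$ reactive elements [3].

By Theorem 4, some network without gyrators, and with at most $n$ reactive elements, has the same scattering singular values as $G$ at all frequencies. So gyrators cannot reduce the number of reactive elements in a design specified only by these singular values.

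Applying Theorem 2 to $G^\top$ gives a symmetric scattering matrix $W^\top G$ with $\|W^\top Ga\|=\|Ga\|$ on the imaginary axis. Hence some network without gyrators, with at most $nm$ reactive elements, absorbs exactly the same energy as the original from every incident wave $a$.

## VII. Conclusion

Every real square linear system can be made symmetric by a lossless precompensator, and $n(m-1)$ is both the generic and the worst-case minimal order. Every such system is also equivalent, through two lossless factors, to a symmetric system of no higher order. For similarity transformations, replacing static gains by bistable ones makes symmetrizability a generic property.

These are existence results. Computing the lossless factors efficiently, and finding the least order of the bistable gain in Theorem 1, are left open.

## References

[1] H. Taghavian and J. Sjölund, "Symmetrizable systems," arXiv:2411.06887, 2024.

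[2] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.*, vol. 301, 1976.

[3] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[4] R. Pates, C. Bergeling, and A. Rantzer, "On the optimal control of relaxation systems," *Proc. IEEE Conf. Decision and Control*, 2019.

[5] L. Baratchart, P. Enqvist, A. Gombani, and M. Olivi, "Minimal symmetric Darlington synthesis," *Math. Control Signals Systems*, vol. 19, 2007; arXiv:1105.0611.

[6] A. G. J. MacFarlane and I. Postlethwaite, "The generalized Nyquist stability criterion and multivariable root loci," *Int. J. Control*, vol. 25, 1977.

[7] V. Vinnikov, "Self-adjoint determinantal representations of real plane curves," *Math. Ann.*, vol. 296, 1993.

[8] C. Hanselka, "Characteristic polynomials of symmetric matrices over the univariate polynomial ring," *J. Algebra*, vol. 487, 2017; arXiv:1610.06634.

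[9] M. Černe, "Nonlinear Riemann–Hilbert problem for bordered Riemann surfaces," *Amer. J. Math.*, vol. 126, 2004.

[10] A. Gabard, "Sur la représentation conforme des surfaces de Riemann à bord et une caractérisation des courbes séparantes," *Comment. Math. Helv.*, vol. 81, pp. 945–964, 2006.

[11] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *Amer. Math. Soc. Transl.*, ser. 2, vol. 15, 1960.

[12] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[13] O. Forster, *Lectures on Riemann Surfaces*. Springer, 1981.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] D. C. Youla, "On the factorization of rational matrices," *IRE Trans. Inform. Theory*, vol. 7, 1961.
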